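\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\LKA}{\mathcal{L}^{KA}}
\newcommand{\Aw}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\two}{\mathsf{two}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\vertex}{\mathsf{vertex}}
\newcommand{\edge}{\mathsf{edge}}
\newcommand{\home}{\mathsf{home}}
\newcommand{\pivot}{\mathsf{pivot}}
\newcommand{\vx}{\mathrm{vx}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Tup}{\mathit{Tup}}
\newcommand{\dom}{\mathrm{dom}}

\begin{document}
\title{Awareness Logic without Redundant States: Two Agents and Two Atoms Make Implicit Knowledge Unaxiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When knowledge is partitional and awareness is propositionally determined, Fagin--Halpern models, Kripke lattice models and Heifetz--Meier--Schipper models with implicit knowledge share one decidable logic. These models may contain redundant states: distinct states that agree on the facts and on the whole hierarchy of awareness and explicit knowledge. We show that removing such states destroys axiomatizability. With at least two agents and two atoms, validity for the language of implicit knowledge and awareness is $\Pi^1_2$-complete over the lattice models that are contracted under awareness bisimulation. It is $\Pi^1_1$-complete over those whose states are told apart by formulas of explicit knowledge, and $\Pi^0_1$-complete over the finite contracted models. So none of these classes has a recursively enumerable logic. With one agent, all three have the usual logic. The lower bounds come from a single translation of first-order logic over well-orders, under which order types correspond to lengths of knowledge hierarchies.
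\end{abstract}

\section{Introduction}

Logics of awareness separate two reasons why an agent may fail to know something: she may lack the information, or she may lack the concepts. These logics come with two kinds of models. In the syntax-based models of Fagin and Halpern (FH) \cite{FH}, a Kripke model gives an agent's \emph{implicit} knowledge, and her \emph{explicit} knowledge is the part of it that she is aware of. In the syntax-free models of Heifetz, Meier and Schipper (HMS) \cite{HMS06}, there is a lattice of state-spaces, one for each level of awareness, and explicit knowledge is primitive.

A series of results has brought the two kinds together. Halpern and R\^ego \cite{HR08} proved them equivalent for explicit knowledge. Belardinelli and Rendsvig \cite{BR} placed \emph{Kripke lattice models} between them, and related these to FH models also for the language $\LKA$ of implicit knowledge and awareness. Two of the problems that they left open concern us here. One is whether HMS models can interpret $\LKA$ so that the equivalence persists. The other is that Kripke lattices contain redundant states, which they propose to remove by a bisimulation contraction that takes awareness into account. Belardinelli and Schipper \cite{BS} solved the first problem by equipping HMS models with implicit partitions. Their completeness theorem ranges over models in which redundant states are allowed.

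The HMS approach has its own standard for redundancy. A state describes the facts, what the agents are aware of and explicitly know about the facts, what they explicitly know about that, and so on. Two states with the same description are copies of each other. Excluding copies is the analogue of the non-redundancy condition on type spaces \cite{MZ}, and it is built into the canonical HMS model \cite{HMS08}. It also has a direct meaning for implicit knowledge. In a model without copies, the explicit description of a state settles what the agents implicitly know there. In a model with copies, implicit knowledge may depend on a hidden parameter. We therefore ask what becomes of the equivalence between the two traditions when there is no such parameter.

The condition has a syntactic and a syntax-free form. We call a model \emph{separated} if any two states of a space are told apart by a formula of explicit knowledge. We call it \emph{reduced} if no two of its states are awareness bisimilar in the sense of van Ditmarsch and French \cite{DF,DFVW}. For explicit knowledge over plain HMS models neither condition changes the logic, as the canonical model meets both. Table~\ref{tab:results} shows what happens for $\LKA$.

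\begin{table}
\centering
\begin{tabular}{|l|l|}
\hline
Class of lattice models & Validity for $\LKA$\\
\hline
all & decidable, axiomatized in \cite{BS}\\
finite and reduced & $\Pi^0_1$-complete\\
separated & $\Pi^1_1$-complete\\
reduced & $\Pi^1_2$-complete\\
\hline
\end{tabular}
\medskip
\caption{\label{tab:results}Partitional models, at least two agents and at least two atoms. The last three rows are Theorem~\ref{thm:main}.}
\end{table}

First, we translate first-order logic over well-orders into $\LKA$, using two agents and two atoms (Theorem~\ref{thm:translation}). Second, we derive the three classifications in the table (Theorem~\ref{thm:main}). They show that the equivalence with FH models fails without redundant states, and that no recursive set of further axioms restores completeness. Passing to a subclass of the reduced models cannot restore decidability as long as the finite ones are kept (Corollary~\ref{cor:interval}). Third, we determine how long a hierarchy of explicit knowledge a single formula can force in a reduced model. The supremum is $\delta^1_2$, far beyond the recursive ordinals (Corollary~\ref{cor:height}). The second agent is necessary for all of this (Proposition~\ref{prop:one}).

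The closest undecidability result for awareness that we know of is due to Halpern and R\^ego \cite{HR09}. They add quantifiers over formulas, and their logic remains recursively enumerable. Our language is the original one of \cite{FH}, with no quantifiers, common knowledge or dynamics. That knowledge hierarchies may continue into the transfinite is known from \cite{FGHV,HS}; here this is forced by one finite formula. The proof borrows several ideas. We obtain a global modality by a variant of the spy-point technique \cite{BlS}. Products of frames are a familiar source of undecidability \cite{GKWZ}, and the bisimulation clauses can be expressed on pairs of states \cite{Otto} (see also \cite{BSY}). The coding of first-order formulas by projections follows \cite{TG}. What is new is that non-redundancy on a four-element lattice forces an exact product with its diagonal, and then forces well-foundedness.

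Sections~\ref{sec:models} and~\ref{sec:red} present the models and the notions of redundancy. Section~\ref{sec:graphs} introduces a calculus of relations on graphs, and Section~\ref{sec:formula} translates it into $\LKA$. Section~\ref{sec:moving} proves the translation correct by transformations in both directions. Section~\ref{sec:fo} interprets first-order logic in the calculus, Section~\ref{sec:logic} derives the main results, and Section~\ref{sec:concl} concludes.

We fix a finite non-empty set $Ag$ of agents and a countable non-empty set $At$ of atoms. The letter $\lambda$ always denotes a non-zero limit ordinal. Completeness for a complexity class refers to computable many-one reductions.

\section{Lattice Models for Implicit Knowledge}\label{sec:models}

We use one model class that covers both Kripke lattices and HMS models with implicit knowledge. All models are partitional and propositionally determined, so awareness is given by sets of atoms.

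\begin{definition}
An \textbf{FH model} for $X\subseteq At$ is a tuple $(S,R,V,\Aw)$ with a non-empty set $S$ of states, an equivalence relation $R_i$ on $S$ for each $i\in Ag$, a valuation $V:X\to\mathcal P(S)$, and awareness sets $\Aw_i(w)\subseteq X$ such that $wR_iv$ implies $\Aw_i(w)=\Aw_i(v)$. The $R_i$-class of $w$ is the \textbf{cell} $I_i(w)$.
\end{definition}

\begin{definition}\label{def:lattice}
A \textbf{lattice model} $\mathsf M$ consists of an FH model $M_X$ for each $X\subseteq At$, on disjoint \textbf{spaces} $S_X$, and surjective \textbf{projections} $w\mapsto w_Y$ from $S_X$ to $S_Y$ for $Y\subseteq X$. Projections commute and are the identity for $Y=X$. For $w\in S_X$, $Y\subseteq X$ and $i\in Ag$, they satisfy
\begin{description}
\item[Val] $w$ and $w_Y$ agree on the atoms in $Y$.
\item[Awa] $\Aw_i(w_Y)=\Aw_i(w)\cap Y$.
\item[Cell] $I_i(w_Y)=\{v_Y: v\in I_i(w)\}$.
\end{description}
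The \textbf{possibility set} of $i$ at $w$ is $\Pi_i(w)=I_i(w_{\Aw_i(w)})$. The model is \textbf{finite} if $S_{At}$ is finite.
\end{definition}

The cell $I_i(w)$ represents implicit knowledge. The set $\Pi_i(w)$ is that cell as seen in the agent's own vocabulary, and represents explicit knowledge.

\begin{remark}
Up to notation, lattice models are the implicit knowledge-based HMS models of \cite{BS} in which each atom $p$ is based at $S_{\{p\}}$. The Kripke lattice models of \cite{BR} with equivalence relations are the lattice models with bijective projections, their awareness maps being $w\mapsto w_{\Aw_i(w)}$. Every lattice model arises from the Kripke lattice of $M_{At}$ by merging states within spaces.
\end{remark}

\begin{definition}
The language $\LKA$ is given by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid A_i\varphi\qquad(p\in At,\ i\in Ag).
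\]
Let $At(\varphi)$ be the set of atoms in $\varphi$. If $w\in S_X$ and $At(\varphi)\subseteq X$, then $\varphi$ is evaluated at $w$ in $M_X$, by the Boolean clauses and
\[
\begin{array}{lcl}
w\vDash K_i\varphi&\text{ iff }&v\vDash\varphi\text{ for all }v\in I_i(w),\\
w\vDash A_i\varphi&\text{ iff }&At(\varphi)\subseteq\Aw_i(w).
\end{array}
\]
The \textbf{explicit language} $\mathcal L$ is the fragment whose only modalities are $K^e_i\varphi:=A_i\varphi\wedge K_i\varphi$. A \textbf{model of} $\varphi$ is a lattice model with a state that satisfies $\varphi$. A formula is \textbf{valid} over a class if its negation has no model in the class.
\end{definition}

By Val, Awa and Cell, $w$ and $w_Y$ agree on all formulas with atoms in $Y$. Hence lattice models have the same validities as FH models. This logic is axiomatized in \cite{BS}. It is decidable, since replacing each $A_i\varphi$ by $\bigwedge_{p\in At(\varphi)}K_ix_{i,p}$, with fresh atoms $x_{i,p}$, reduces it to multi-agent S5.

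\section{Redundant States}\label{sec:red}

Two states \textbf{match} if they lie in the same space and have the same valuation and the same awareness sets. A relation $Z$ \textbf{links} sets $B$ and $B'$ if every $u\in B$ has a $u'\in B'$ with $uZu'$, and every $u'\in B'$ has a $u\in B$ with $uZu'$.

\begin{definition}
An \textbf{awareness bisimulation} on a lattice model is a relation $Z$ on its states such that, whenever $wZv$, the states $w$ and $v$ match and $Z$ links $\Pi_i(w)$ and $\Pi_i(v)$ for all $i\in Ag$. The model is
\begin{description}
\item[reduced] if every awareness bisimulation is contained in the identity;
\item[separated] if any two distinct states of a space $S_X$ disagree on some $\mathcal L$ formula with atoms in $X$.
\end{description}
For an ordinal $\alpha$, let $w\sim^\alpha v$ iff $w$ and $v$ match and $\sim^\beta$ links $\Pi_i(w)$ and $\Pi_i(v)$ for all $\beta<\alpha$ and $i\in Ag$. The \textbf{height} of the model is the least $\alpha$, if any, for which $\sim^\alpha$ is the identity.
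\end{definition}

This is the awareness bisimulation of \cite{DF,DFVW}, written on the lattice. We read $w\sim^\alpha v$ as saying that the hierarchies of explicit knowledge at $w$ and $v$ agree up to level $\alpha$. The relations $\sim^\alpha$ decrease to the largest awareness bisimulation, so a model is reduced iff it has a height.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $w\sim^\alpha v$ in $S_X$ and $Y\subseteq X$, then $w_Y\sim^\alpha v_Y$.
\item In a reduced model, $S_\emptyset$ is a singleton, and two matching states with the same possibility sets are equal.
\item A separated model has height at most $\omega$. The converse holds if $At$ is finite.
\item Let $At(\varphi)\subseteq X_0\subseteq At$. A model of $\varphi$ for $At$ yields one for $X_0$, and conversely. Both directions preserve finiteness, separatedness and upper bounds on height.
\end{enumerate}
\end{lemma}

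\begin{proof}
(1) By induction on $\alpha$, as $\Pi_i(w_Y)$ is the projection of $\Pi_i(w)$ to $Y\cap\Aw_i(w)$.

(2) The total relation on $S_\emptyset$ is an awareness bisimulation. So is the identity extended by a pair as described.

(3) We have $w\vDash K^e_i\varphi$ iff $At(\varphi)\subseteq\Aw_i(w)$ and $\varphi$ holds throughout $\Pi_i(w)$. So $\sim^n$ preserves $\mathcal L$ formulas of modal depth at most $n$. Also, $A_ip$ is equivalent to $K^e_i(p\vee\neg p)$. For finite $At$, the usual induction then shows that $\sim^n$ has finitely many classes in $S_X$, each defined by an $\mathcal L$ formula with atoms in $X$.

(4) In one direction, keep the spaces $S_X$ with $X\subseteq X_0$. In the other, let $S_X$ be a copy of $S_{X\cap X_0}$, with the new atoms false and outside everyone's awareness. A copy has the same possibility sets as its original. \qed
\end{proof}

\begin{example}
Let $Ag=\{a,b\}$ and write $\hat K_i$ for $\neg K_i\neg$. The formula
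\[
\hat K_a(p\wedge\neg A_bp\wedge K_bp)\wedge\hat K_a(p\wedge\neg A_bp\wedge\neg K_bp)
\]
holds in a three-state FH model. It has no reduced model, as its two witnesses in $S_{\{p\}}$ would match and have the same possibility sets. So non-redundancy creates new validities. Our results show that they cannot be listed.
\end{example}

\section{Graphs and Relation Terms}\label{sec:graphs}

We pass from first-order logic to $\LKA$ through graphs that are themselves free of redundancy.

\begin{definition}
A \textbf{digraph} is a pair $\mathfrak D=(D,E)$ with $D\neq\emptyset$ and $E\subseteq D^2$. Let $x\approx^\alpha y$ iff, for all $\beta<\alpha$, the relation $\approx^\beta$ links the successors of $x$ and of $y$, and links the predecessors of $x$ and of $y$.

A \textbf{colored graph} is a set of vertices, each with an \textbf{owner} in $\{a,b\}$, and two symmetric relations of \textbf{$c$-adjacency}, $c\in\{0,1\}$, which join only vertices with different owners. Here $x\approx^\alpha y$ iff $x$ and $y$ have the same owner and $\approx^\beta$ links their $c$-neighbors, for both $c$ and all $\beta<\alpha$.

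A graph of either kind is \textbf{$\lambda$-rigid} if $\approx^\lambda$ is the identity.
\end{definition}

The \textbf{subdivision} of $(D,E)$ is the following colored graph. Its vertices are the \emph{nodes} $x\in D$, owned by $a$, and the \emph{arcs} $(x,y)\in E$, owned by $b$. The arc $(x,y)$ is $1$-adjacent to $x$ and $0$-adjacent to $y$.

\begin{lemma}\label{lem:subdiv}
A digraph is $\lambda$-rigid iff its subdivision is.
\end{lemma}

\begin{proof}
Write $\approx_D$ for the relations on the digraph and $\approx_G$ for those on its subdivision. Two arcs are $\approx_G^\alpha$-related iff, for all $\beta<\alpha$, their sources are $\approx_G^\beta$-related and so are their targets. A step in the digraph is two steps in the subdivision. By induction on $\alpha$ it follows that, for nodes $x,y$,
\[
x\approx_G^{2\cdot\alpha}y\ \Longrightarrow\ x\approx_D^{\alpha}y\ \Longrightarrow\ x\approx_G^{\alpha}y .
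\]
As $2\cdot\lambda=\lambda$, the relations $\approx^\lambda_G$ and $\approx^\lambda_D$ agree on nodes. Two arcs are $\approx_G^\lambda$-related iff their corresponding endpoints are. \qed
\end{proof}

\begin{definition}
\textbf{Terms} are built from \textbf{labels} $L_1,L_2,\dots$ by
\[
t::=L_k\mid\neg t\mid t\cap t\mid E;t\mid E^{-1};t\mid t;E\mid t;E^{-1}.
\]
In a digraph $(D,E)$, the label $L_1$ denotes the identity $\Id$, and the other labels range over subsets of $D^2$. The operations are complement, intersection and composition, read from left to right. The digraph \textbf{satisfies} $t$ if $t$ denotes $D^2$ for some choice of the labels.
\end{definition}

\section{Describing Graphs in $\LKA$}\label{sec:formula}

In this section and the next, $a,b$ are distinct agents and $p,q$ are distinct atoms. The variable $i$ ranges over $\{a,b\}$, and $\bar\imath$ is the other one of the two. Likewise $r$ ranges over $\{p,q\}$, and $\bar r$ is the other atom. A cell is a cell of $a$ or of $b$. We write $w_r$ for $w_{\{r\}}$, $r^1$ for $r$, and $r^0$ for $\neg r$. Let $\Diamond\varphi:=\hat K_a\varphi\vee\hat K_b\varphi$ and $\Box:=\neg\Diamond\neg$.

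The plan is to store one copy of a colored graph in $S_{\{p\}}$ and another in $S_{\{q\}}$. States of $S_{\{p,q\}}$ will then represent pairs of vertices.

\subsection{Sorts of States}

We classify states by the formulas
\[
\begin{array}{lll}
\two_r:=A_ar\wedge A_br, &\quad& \vertex_r:=r\wedge\neg\two_r\wedge\neg\Diamond\none_r,\\
\none_r:=\neg A_ar\wedge\neg A_br, && \edge_r:=\two_r\wedge\Diamond\vertex_r,\\
\idle_r:=\neg r\wedge\neg\two_r, && \home_r:=\idle_r\wedge\bigvee_i(\neg A_ir\wedge\hat K_i\vertex_r),
\end{array}
\]
\[
\pivot:=\home_p\wedge\home_q,\qquad
\mathsf{root}:=\neg p\wedge\neg q\wedge\textstyle\bigwedge_{j\in Ag}(\neg A_jp\wedge\neg A_jq).
\]
Accordingly we speak of idle, vertex, edge and home states of $S_{\{r\}}$, and of pivots in $S_{\{p,q\}}$.

At a vertex state or home state, exactly one of $a,b$ is aware of $r$. Call that agent its \textbf{owner}. For a vertex state $x$, let $B_x$ be its owner's cell. The vertex states form a colored graph: $x$ and $y$ are $c$-adjacent iff they have different owners and $B_x\cap B_y$ contains a state that satisfies $r^c$. Such a state is an edge state.

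Pivots will represent pairs of vertices. While one coordinate moves along an edge, the other waits at a home state.

\subsection{The Translation}

For $c\in\{0,1\}$, the moves are expressed by
\begin{align*}
\mathsf{step}^c_{r,i}\varphi&:=\hat K_i\big(\edge_r\wedge r^c\wedge\hat K_{\bar\imath}(\vertex_r\wedge\hat K_i(\pivot\wedge\varphi))\big),\\
\langle c\rangle_r\varphi&:=\textstyle\bigwedge_i\big(A_ir\to K_{\bar\imath}(\vertex_r\to\mathsf{step}^c_{r,i}\varphi)\big),\\
[c]_r\varphi&:=\textstyle\bigwedge_i\big(A_ir\to K_{\bar\imath}(\vertex_r\to\neg\mathsf{step}^c_{r,i}\neg\varphi)\big).
\end{align*}
Both operators quantify universally over the vertex state from which the step starts. We will use this to prove that it is unique.

Labels are read by the formulas
\[
\ell_k:=\textstyle\bigvee_i\big(A_ip\wedge A_{\bar\imath}q\wedge\hat K_{\bar\imath}(\vertex_p\wedge\hat K_i(\vertex_q\wedge\mu_k))\big).
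\]
The shape of $\mu_k$ matters only in Section~\ref{sec:build}. It is defined, for $k\geq1$, by
\begin{align*}
\mathsf{near}_{r,0}&:=\home_r, & \mathsf{near}_{r,k}&:=\two_r\wedge\Diamond\mathsf{near}_{r,k-1},\\
\mathsf{local}&:=\textstyle\bigwedge_r(\neg\edge_r\wedge\neg\Diamond\none_r), & \mathsf{mark}_{r,k}&:=\mathsf{near}_{r,k}\wedge\neg\mathsf{near}_{r,k-1},\\
\blacklozenge\varphi&:=\Diamond(\mathsf{local}\wedge\varphi), & \mu_k&:=\blacklozenge^{2k+5}(\mathsf{mark}_{p,k}\wedge\mathsf{mark}_{q,k}).
\end{align*}
Translate terms by $L_k^*:=\ell_k$, $(\neg t)^*:=\neg t^*$, $(s\cap t)^*:=s^*\wedge t^*$ and
\[
\begin{array}{lll}
(E;t)^*:=\langle1\rangle_p\langle0\rangle_p\,t^*,&\quad&(E^{-1};t)^*:=\langle0\rangle_p\langle1\rangle_p\,t^*,\\
(t;E)^*:=\langle0\rangle_q\langle1\rangle_q\,t^*,&&(t;E^{-1})^*:=\langle1\rangle_q\langle0\rangle_q\,t^*.
\end{array}
\]

\begin{definition}\label{def:phi}
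For a term $t$, let $\chi_t$ be the conjunction of the following formulas, for all $r$, $i$ and $c$:
\begin{description}
\item[C0] $\neg A_jr$, for every agent $j\notin\{a,b\}$
\item[C1] $(\vertex_r\vee\edge_r)\to\idle_{\bar r}$
\item[C2] $\hat K_i(\idle_p\wedge\idle_q)$
\item[C3] $\edge_r\to\hat K_i\vertex_r$
\item[C4] $(\pivot\wedge\ell_1)\to[c]_r\langle c\rangle_{\bar r}\,\ell_1$
\item[C5] $(\pivot\wedge A_bp)\to\big(\langle c\rangle_p\top\wedge(\langle c\rangle_p\ell_1\to[c]_p\ell_1)\big)$
\item[C6] $(\pivot\wedge A_ap\wedge A_bq)\to t^*$
\end{description}
Let $\varphi_t:=\mathsf{root}\wedge\Box^{12}(\chi_t\wedge\Diamond^{11}\mathsf{root})\wedge\Diamond^{11}(\pivot\wedge A_ap\wedge\ell_1)$.
\end{definition}

C1--C3 make it possible to move in one coordinate at a time. C4 says that $\ell_1$ is a bisimulation between the two graphs. C5 says that they are subdivisions, and C6 says that $t$ holds of all pairs of nodes.

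Both transformations below need to compare redundancy in a model with redundancy in its graph. Suppose that $S_\emptyset$ is a singleton. Call a subset of $S_{\{r\}}$ \textbf{tidy} if it is closed under $R_a$ and $R_b$, if C0 and C3 hold on it for $r$, and if for each of its vertex states $x$ the cell $B_x$ consists of $x$, exactly one idle state, and edge states.

\begin{lemma}\label{lem:tidy}
For vertex states $x,y$ in a tidy set, $x\sim^\alpha y$ iff $x\approx^\alpha y$.
\end{lemma}

\begin{proof}
By induction on $\alpha$. Both sides require that $x$ and $y$ have the same owner, so assume this. An agent unaware of $r$ has the possibility set $S_\emptyset$. Hence $x\sim^\alpha y$ iff $\sim^\beta$ links $B_x$ and $B_y$ for all $\beta<\alpha$.

Within these cells, $x$ matches only $y$, and the idle state matches only the idle state. Either pair is $\sim^\beta$-related iff $x\sim^\beta y$. By C3, each edge state of $B_x$ lies in $B_{x'}$ for a neighbor $x'$ of $x$. It is $\sim^\beta$-related to an edge state in $B_y\cap B_{y'}$, for a neighbor $y'$ of $y$, iff the two agree on $r$, $x\sim^\beta y$ and $x'\sim^\beta y'$.

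By the induction hypothesis, $x\sim^\alpha y$ therefore holds iff for all $\beta<\alpha$ we have $x\approx^\beta y$ and $\approx^\beta$ links the $c$-neighbors of $x$ and $y$, for both $c$. This is equivalent to $x\approx^\alpha y$. \qed
\end{proof}

\section{Moving between Graphs and Lattice Models: Transformations}\label{sec:moving}

\subsection{From Graphs to Lattice Models}\label{sec:build}

Let $\mathfrak D$ be a countable digraph that satisfies $t$ with the labels $L_1,\dots,L_\kappa$, and let $G$ be its subdivision. Extend $L_1$ to the identity on all of $G$. Fix an injection $n:G\to\mathbb N$ whose values are at least $\kappa$.

We describe an FH model $M_p$ for $\{p\}$ by listing its cells, and then giving the two cells of each state. The cells whose agent is aware of $p$, or \emph{aware cells}, are $B_x$ and $T_{x,j}$, for $x\in G$ and $0\le j\le n(x)$. The cell $B_x$ and the $T_{x,j}$ with $j$ even belong to the owner of $x$. Those with $j$ odd belong to the other agent. For each aware cell $B$ there is an unaware cell $B^\circ$ of the other agent. There are two further unaware cells, $H_a$ of $a$ and $H_b$ of $b$. The states are as follows.

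\begin{center}
\begin{tabular}{|l|l|l|}
\hline
State & Its two cells & Literal\\
\hline
$d(B)$, for each aware cell $B$ & $B$, $B^\circ$ & $\neg p$\\
$z$ & $H_a$, $H_b$ & $\neg p$\\
$v_x$ & $B_x$, $T_{x,0}^\circ$ & $p$\\
one for each $c$ and $c$-adjacent $\{x,y\}$ & $B_x$, $B_y$ & $p^c$\\
$m_{x,j}$, for $1\le j\le n(x)$ & $T_{x,j-1}$, $T_{x,j}$ & $\neg p$\\
$s_{x,j}$, for $1\le j\le n(x)$ & $T_{x,j}$, the other agent's $H$ & $p$\\
\hline
\end{tabular}
\end{center}

Write $o_x$ for $d(T_{x,0})$. The path of cells $T_{x,j}$ is a tag for $x$, recognizable by its length. The states $s_{x,j}$ keep every state close to $z$. The idle states are $z$ and the $d(B)$, and every cell contains exactly one of them.

Let $M_q$ be the same model with $q$ in place of $p$, and with $a$ and $b$ interchanged.

\begin{definition}
The \textbf{square} of $\mathfrak D$ is the following model for $\{p,q\}$. The space $S_\emptyset$ is a singleton, $M_{\{p\}}=M_p$ and $M_{\{q\}}=M_q$. The space $S_{\{p,q\}}\subseteq S_{\{p\}}\times S_{\{q\}}$ is
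\[
\{(u,u'):u\text{ or }u'\text{ is idle}\}\ \cup\ \{(m_{x,k},m_{y,k}):k\le\kappa,\ (x,y)\in L_k\}.
\]
Two pairs are $R_i$-related iff both coordinates are. Truth and awareness of $p$ come from the first coordinate, and those of $q$ from the second. The projections are the coordinate maps. Any further agent is unaware of both atoms and has each space as a single cell.
\end{definition}

\begin{proposition}\label{prop:build}
If a countable $\lambda$-rigid digraph satisfies $t$, then its square is a model of $\varphi_t$ of height at most $\lambda$. The square is finite if the digraph is.
\end{proposition}

\begin{proof}
Every cell of $M_p$ and $M_q$ contains an idle state, and an idle state is paired with everything. So the projections are surjective and satisfy Cell. Val, Awa and the claim about finiteness are immediate.

\emph{Sorts and moves.} In $M_p$ and $M_q$, the formula $\none_r$ holds only at $z$. The vertex states are the $v_x$, the edge states are those that join two cells $B_x$ and $B_y$, and the home states are the $o_x$. The formula $\mathsf{mark}_{r,k}$ holds exactly at the $m_{x,k}$. So C0--C3 hold everywhere, and the pivots are the pairs $(o_x,o_y)$.

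The only idle state that shares a cell with $o_y$ is $o_y$ itself. Hence $\langle c\rangle_p\varphi$ holds at $(o_x,o_y)$ iff $\varphi$ holds at $(o_{x'},o_y)$ for some $c$-neighbor $x'$ of $x$, and $[c]_p\varphi$ holds iff it does for all of them. The same is true for $q$ and the second coordinate.

\emph{Labels.} As the agents are interchanged in $M_q$, the formula $\ell_k$ fails at $(o_x,o_y)$ unless $x$ and $y$ have the same owner in $G$. If they do, it holds iff $\mu_k$ holds at $(d(B_x),v_y)$. Let $\Gamma_x$ consist of $v_x$, $d(B_x)$ and all $d(T_{x,j})$ and $m_{x,j}$. Both coordinates of a $\mathsf{local}$ state lie in such sets, and no cell meets two of these sets. So if $\mu_k$ holds at $(d(B_x),v_y)$, then $(m_{x,k},m_{y,k})$ is a state, and $(x,y)\in L_k$. Conversely, if $(x,y)\in L_k$, then $\mu_k$ is witnessed by the following path of $2k+5$ steps:
\begin{gather*}
(d(B_x),v_y),\ (d(B_x),o_y),\ (v_x,o_y),\ (o_x,o_y),\ (m_{x,1},o_y),\dots,(m_{x,k},o_y),\\
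(d(T_{x,k}),o_y),\ (d(T_{x,k}),m_{y,1}),\dots,(d(T_{x,k}),m_{y,k}),\ (m_{x,k},m_{y,k}).
\end{gather*}
Thus $\ell_k$ holds at $(o_x,o_y)$ iff $(x,y)\in L_k$.

\emph{The formula.} C4 holds because $L_1$ is the identity, and C5 because each arc has exactly one neighbor of each color. C6 follows by induction on terms. Every state of $M_p$ or $M_q$ is within five $\Diamond$-steps of $z$. From any pair, one step leads to a pair of idle states, and ten more lead to $(z,z)$, one coordinate at a time. For any node $x$, the pivot $(o_x,o_x)$ satisfies $A_ap\wedge\ell_1$. So $(z,z)\vDash\varphi_t$.

\emph{Height.} By Lemma~\ref{lem:basic}(1) and symmetry, it suffices to show that $\sim^\lambda$ is the identity on $M_p$. A state of $M_p$ is determined by its literal and its aware cells. So let $B,B'$ be aware cells of one agent that are linked by $\sim^\beta$ for all $\beta<\lambda$. We show that $B=B'$.

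Consider the graph on aware cells in which two cells are adjacent if they share a state. Call an aware cell \emph{bare} if none of its states satisfies $p\wedge\neg\two_p$. As $\lambda\ge\omega$, the cells $B$ and $B'$ agree on all modal formulas over this graph with bareness as their only atom. The bare cells are the $T_{x,0}$. Call the distance to the nearest bare cell the \emph{level}. Then $T_{x,j}$ is the only cell of level $j$ that has a cell of level $n(x)$ within $n(x)$ steps, and no cell of level $n(x)+1$ within $n(x)+1$ steps. This is a modal property, so $B=B'$ if either is some $T_{x,j}$.

Otherwise $B=B_x$ and $B'=B_y$, and so $v_x\sim^\lambda v_y$. The space $S_{\{p\}}$ is tidy and its colored graph is $G$. By Lemmas~\ref{lem:tidy} and~\ref{lem:subdiv}, $x=y$. \qed
\end{proof}

\subsection{From Lattice Models to Graphs}

The converse must recover a product from an arbitrary reduced model. Fix a lattice model $\mathsf M$ of height at most $\lambda$ and a state $w_0$ that satisfies $\varphi_t$. By projecting, we may assume $w_0\in S_{\{p,q\}}$. Let $\CC$ be the set of states within eleven $\Diamond$-steps of $w_0$. Let $\CC_r$ be its projection to $S_{\{r\}}$, and let $G_r$ be the colored graph of the vertex states in $\CC_r$.

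\begin{lemma}\label{lem:global}
The set $\CC$ is closed under $R_a$ and $R_b$, and $\chi_t$ holds throughout $\CC$. Each $\CC_r$ is tidy, and each $G_r$ is $\lambda$-rigid. A cell in $\CC_r$ whose agent is aware of $r$ contains exactly one idle state.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(2), $w_0$ is the only state of $S_{\{p,q\}}$ that satisfies $\mathsf{root}$. So by $\varphi_t$, each state within twelve steps of $w_0$ satisfies $\chi_t$ and is within eleven steps of $w_0$. This proves the first claim. By Cell, $\CC_r$ is closed under $R_a$ and $R_b$ as well.

Take a cell in $\CC_r$ whose agent is aware of $r$, and two of its states that satisfy $\neg\two_r$ and agree on $r$. By C0 they match and have the same possibility sets, so they are equal. By C2 the cell contains an idle state. If the cell contains a vertex state, then all its states that satisfy $\two_r$ are edge states. Thus $\CC_r$ is tidy, and $G_r$ is $\lambda$-rigid by Lemma~\ref{lem:tidy}. \qed
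\end{proof}

For a home state $u\in\CC_r$ with owner $i$, let $\vx(u)$ be the set of vertex states in $I_{\bar\imath}(u)$. It is non-empty, and its members are owned by $i$. We note:
\begin{quote}
$(\ast)$ If an idle state $u'$ shares a cell with a home state $u\in\CC_r$, then $u'$ is a home state and $\vx(u')=\vx(u)$.
\end{quote}
Indeed, if the shared cell is the owner's, then $u'=u$ by Lemma~\ref{lem:global}. If it is the other agent's, the claim follows from the definitions.

For a pivot $w\in\CC$, write $\vx_r(w)$ for $\vx(w_r)$. Let $i$ be the owner of $w_r$. An \textbf{$r$-start} of $w$ is a state $u\in I_{\bar\imath}(w)$ that satisfies $\vertex_r$. By Cell, the projections $u_r$ of the $r$-starts are exactly the members of $\vx_r(w)$. A \textbf{$c$-exit} of such a $u$ is a pivot $w'$ for which there are states
\[
u\mathrel{R_i}u'\mathrel{R_{\bar\imath}}u''\mathrel{R_i}w'\qquad\text{with }u'\vDash\edge_r\wedge r^c\text{ and }u''\vDash\vertex_r .
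\]
Thus $w\vDash\langle c\rangle_r\varphi$ iff every $r$-start has a $c$-exit that satisfies $\varphi$. Likewise $w\vDash[c]_r\varphi$ iff all $c$-exits of all $r$-starts satisfy $\varphi$.

\begin{lemma}\label{lem:exit}
Let $u$ be an $r$-start of a pivot $w\in\CC$.
\begin{enumerate}
\item If $w'$ is a $c$-exit of $u$, then $\vx_{\bar r}(w')=\vx_{\bar r}(w)$, and $\vx_r(w')$ contains a $c$-neighbor of $u_r$.
\item Every $c$-neighbor of $u_r$ lies in $\vx_r(w')$ for some $c$-exit $w'$ of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By C1, the states $u,u',u''$ satisfy $\idle_{\bar r}$, and so does the pivot $w'$. Four applications of $(\ast)$ give $\vx_{\bar r}(w')=\vx_{\bar r}(w)$. Agent $\bar\imath$ is aware of $r$ at $u'$, hence at $u''$. So $u''_r$ is owned by $\bar\imath$ and is a $c$-neighbor of $u_r$. Agent $i$ is unaware of $r$ at $u''$, hence at $w'$. So $u''_r\in\vx_r(w')$.

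(2) By Cell, lift the edge state that witnesses the adjacency to some $u'\in I_i(u)$, and then lift the neighbor to some $u''\in I_{\bar\imath}(u')$. By C2, some $w'\in I_i(u'')$ satisfies $\idle_p\wedge\idle_q$. It satisfies $\home_r$ by definition, and $\home_{\bar r}$ by C1 and $(\ast)$. So $w'$ is a $c$-exit, and $u''_r\in\vx_r(w')$ as in (1). \qed
\end{proof}

So far a pivot determines only a set of vertices in each graph. The next lemma is the central step: by rigidity, the sets that matter are singletons. Let
\[
\Delta:=\bigcup\{\vx_p(w)\times\vx_q(w): w\in\CC\text{ is a pivot and }w\vDash\ell_1\}.
\]

\begin{lemma}\label{lem:diag}
$\Delta$ is a bijection from a union of components of $G_p$ to a union of components of $G_q$. It preserves and reflects $c$-adjacency and interchanges the owners. If $w\in\CC$ is a pivot and $\vx_p(w)$ meets the domain of $\Delta$, then $\vx_p(w)$ is a singleton. The same holds for $\vx_q(w)$ and the range of $\Delta$.
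\end{lemma}

\begin{proof}
By the definition of $\ell_1$, vertices related by $\Delta$ have different owners.

Let $(x,y)\in\Delta$, witnessed by $w$, and let $x'$ be a $c$-neighbor of $x$. Choose a $p$-start of $w$ that projects to $x$. By Lemma~\ref{lem:exit}, it has a $c$-exit $w'$ with $x'\in\vx_p(w')$ and $y\in\vx_q(w')$. By C4, $w'\vDash\langle c\rangle_q\ell_1$. So a $q$-start of $w'$ that projects to $y$ has a $c$-exit $w''$ that satisfies $\ell_1$. By Lemma~\ref{lem:exit}, $x'\in\vx_p(w'')$, and $\vx_q(w'')$ contains a $c$-neighbor $y'$ of $y$. Hence $(x',y')\in\Delta$. The same argument applies with $p$ and $q$ interchanged. So $\Delta$ links the $c$-neighbors of any two vertices that it relates.

It follows that $\Delta;\Delta^{-1}$ and $\Delta^{-1};\Delta$ preserve owners and link $c$-neighbors. By induction they are contained in every $\approx^\alpha$. By Lemma~\ref{lem:global} they are contained in the identity. This proves the first two claims.

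Finally, suppose $x\in\vx_p(w)$ lies in the domain of $\Delta$, witnessed by the pivot $\hat w$. Both $\vx_p(w)$ and $\vx_p(\hat w)$ are the set of vertex states in the non-owner's cell at $x$. This set is a singleton, since $\vx_p(\hat w)\times\vx_q(\hat w)\subseteq\Delta$ and $\Delta$ is injective. The case of $q$ is symmetric. \qed
\end{proof}

By $\varphi_t$, some pivot $w_1\in\CC$ satisfies $A_ap\wedge\ell_1$. Let $\vx_p(w_1)=\{x_1\}$, and let $G$ be the component of $x_1$ in $G_p$. A pivot $w\in\CC$ \textbf{lies over} $(x,y)\in G^2$ if $\vx_p(w)=\{x\}$ and $\vx_q(w)=\{\Delta(y)\}$. The pivot $w_1$ lies over $(x_1,x_1)$. As $G$ is connected, Lemmas~\ref{lem:exit} and~\ref{lem:diag} give a pivot over every pair.

There may be several pivots over one pair. Say that $\varphi$ \textbf{defines} $P\subseteq G^2$ if, for all $(x,y)$ and all pivots $w$ over $(x,y)$, we have $w\vDash\varphi$ iff $(x,y)\in P$.

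\begin{lemma}\label{lem:define}
\begin{enumerate}
\item If $\varphi$ defines $P$, then $\langle c\rangle_p\varphi$ defines the set of $(x,y)$ such that $(x',y)\in P$ for some $c$-neighbor $x'$ of $x$. The formula $[c]_p\varphi$ defines the same set with ``every'' for ``some''. Likewise for $q$ and the second coordinate.
\item Each $\ell_k$ defines a relation, and $\ell_1$ defines the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $w$ lie over $(x,y)$. It has a $p$-start. By Lemmas~\ref{lem:exit} and~\ref{lem:diag}, the $c$-exits of any $p$-start lie over exactly the pairs $(x',y)$ with $x'$ a $c$-neighbor of $x$.

(2) Let $w$ lie over $(x,y)$. If $x$ and $y$ have different owners, then $w_p$ and $w_q$ have the same owner, and $\ell_k$ fails at $w$. So let $i$ own both $x$ and $y$. Then $i$ owns $w_p$ and $\bar\imath$ owns $w_q$.

There is a state $u\in I_{\bar\imath}(w)$ that satisfies $\vertex_p$. For any such state, $u_p=x$, and $u_q=w_q$ by C1 and Lemma~\ref{lem:global}. So by Cell there is a state $u'\in I_i(u)$ that satisfies $\vertex_q$. For any such state, $u'_q=\Delta(y)$, and by C1, $u'_p$ is the idle state of $B_x$. Therefore $u'\vDash\neg p\wedge q$ and
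\[
\Aw_i(u')=\{p\},\quad \Pi_i(u')=B_x,\qquad \Aw_{\bar\imath}(u')=\{q\},\quad\Pi_{\bar\imath}(u')=B_{\Delta(y)},
\]
while all other agents are unaware of both atoms. By Lemma~\ref{lem:basic}(2), $u'$ depends only on $(x,y)$. As $w\vDash\ell_k$ iff $u'\vDash\mu_k$, the formula $\ell_k$ defines a relation.

By the definition of $\Delta$, some pivot over $(x,y)$ satisfies $\ell_1$ iff $(x,\Delta(y))\in\Delta$, that is, iff $x=y$. \qed
\end{proof}

\begin{proposition}\label{prop:extract}
If $\varphi_t$ has a model of height at most $\lambda$, then a $\lambda$-rigid digraph satisfies $t$. The digraph can be taken finite if the model is finite.
\end{proposition}

\begin{proof}
Let $h\in G$ be owned by $b$. By C5 and Lemma~\ref{lem:define}, $h$ has a $c$-neighbor $y$. By C5 at a pivot over $(h,y)$, it has no other. Two such vertices with the same neighbors of each color are equal, by rigidity.

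So $G$ is the subdivision of a digraph $(D,E)$, where $D$ is the set of vertices owned by $a$ and contains $x_1$. This digraph is $\lambda$-rigid by Lemmas~\ref{lem:global} and~\ref{lem:subdiv}, and $D\subseteq S_{\{p\}}$.

Interpret $L_k$ as the restriction to $D^2$ of the relation defined by $\ell_k$. By induction with Lemma~\ref{lem:define}, the translation $s^*$ of any term $s$ defines a relation whose restriction to $D^2$ is the value of $s$. Pivots over $D^2$ satisfy $A_ap\wedge A_bq$. So by C6, the value of $t$ is $D^2$. \qed
\end{proof}

\section{Moving between Ordered Structures and Graphs}\label{sec:fo}

Rigidity can express well-foundedness, because bisimulation does not distinguish the ill-founded points of a linear order without a maximum.

\begin{lemma}\label{lem:order}
Let $<$ be a strict linear order on $U\ne\emptyset$ with no maximum. If the digraph $(U,>)$ is $\lambda$-rigid, then $<$ is a well-order of type at most $\lambda$.
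\end{lemma}

\begin{proof}
Let the rank of $u$ be the order type of $\{v:v<u\}$ if this set is well-ordered, and $\infty$ otherwise. We show by induction on $\alpha$ that $u\approx^\alpha v$ whenever both have rank at least $\alpha$.

Let $\beta<\alpha$. Elements above $u$ and above $v$ exist, and any two of them are $\approx^\beta$-related. An element below $u$ of rank less than $\beta$ is also below $v$, and is related to itself. An element below $u$ of rank at least $\beta$ is related to any $v'<v$ of rank at least $\beta$. Such a $v'$ exists: take the element of rank $\beta$ if the rank of $v$ is an ordinal, and a member of an infinite descending sequence below $v$ otherwise. The other direction is symmetric.

So at most one element has rank at least $\lambda$. As there is no maximum, none has. \qed
\end{proof}

An \textbf{ordered sentence} is a first-order sentence, in a relational signature with equality, that has the axioms for a strict linear order $<$ among its conjuncts. Functions are treated as relations. A model is \textbf{well-ordered} if $<$ is a well-order, and its \textbf{type} is the order type of $<$.

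\begin{proposition}\label{prop:fo}
From an ordered sentence $\theta$ one can compute a term $t_\theta$ such that, for all $\lambda$:
\begin{enumerate}
\item If a $\lambda$-rigid digraph $(D,E)$ satisfies $t_\theta$, then $\theta$ has a model on a set $U\subseteq D$ such that $(U,>)$ is $\lambda$-rigid.
\item If $\theta$ has a countable well-ordered model of type at most $\lambda$, then a countable $\lambda$-rigid digraph satisfies $t_\theta$. The digraph is finite if the model is.
\end{enumerate}
\end{proposition}

\begin{proof}
Finitely many equations and inclusions between terms can be combined into one term, so we list such conditions. Write $\mathbf 1$ for $D^2$. The first condition is
\begin{description}
\item[D1] $(\Id\cup E\cup E^{-1})^3=\mathbf 1$.
\end{description}
Given D1, $\mathbf 1;s$ and $s;\mathbf 1$ are expressible by terms, for any term $s$. We identify subsets of $D$ with subsets of $\Id$. If $Q$ is a set given by a term, then $Q;s=(Q;\mathbf 1)\cap s$ and $s;Q=s\cap(\mathbf 1;Q)$ are expressible. So are the domain $\dom(s)=(s;\mathbf 1)\cap\Id$ and the range of $s$. Call a composition of $E$, $E^{-1}$, $\mathbf 1$ and such sets a \emph{program}. Programs are closed under converse, and a term may be composed with a program on either side.

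\emph{The conditions.} Let $\theta$ use the variables $z_1,\dots,z_k$, where $k\ge2$ and all arities lie between $1$ and $k$. Use labels for sets $U$, $\Tup$, $P_1,\dots,P_k$, $O$, $J$, for a set $[Q]$ for each relation symbol $Q$, and for a relation $F$. Put
\[
\rho_j:=\Tup;E;P_j;E;U,\qquad \sigma_j:=\textstyle\bigcap_{l\ne j}(\rho_l;\rho_l^{-1}).
\]
Each $\rho_j$ is a program. We require, for all $j$:
\begin{description}
\item[D2] $\mathbf 1;\Tup;\mathbf 1=\mathbf 1$, \quad $\dom(\rho_j)=\Tup$, \quad $\rho_j^{-1};\rho_j\subseteq\Id$.
\item[D3] $\sigma_j;\rho_j=\Tup;\mathbf 1;U$.
\end{description}
By D2, $\Tup$ is non-empty and $\rho=(\rho_1,\dots,\rho_k)$ is a function from $\Tup$ to $U^k$. By D3, any one coordinate can be changed at will, so $\rho$ is onto. Make $U$ a structure by letting an $m$-ary $Q$ hold of $(u_1,\dots,u_m)$ iff these are the first $m$ coordinates of $\rho(x)$ for some $x\in[Q]\cap\Tup$.

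For each formula $\psi$ in $z_1,\dots,z_k$, the set $\psi^\#$ of those $x\in\Tup$ for which $\rho(x)$ satisfies $\psi$ is given by a term. The Boolean cases are clear, and
\begin{align*}
(z_j=z_l)^\#&=\dom(\rho_j\cap\rho_l),\\
Q(z_{j_1},\dots,z_{j_m})^\#&=\dom\big(\big(\textstyle\bigcap_{l\le m}(\rho_{j_l};\rho_l^{-1})\big);[Q]\big),\\
(\exists z_j\psi)^\#&=\dom(\sigma_j;\psi^\#).
\end{align*}
The relation $<$ on $U$ is given by the program $\mathit{lt}:=\rho_1^{-1};[<];\rho_2$. With $\bar O:=\Id\cap\neg O$ and $E_O:=O;E;O$, the remaining conditions are
\begin{description}
\item[D4] $\theta^\#=\Tup$.
\item[D5] $O;E;\bar O=O;\mathbf 1;J$, \quad $\bar O;E;O=\emptyset$.
\item[D6] $F$ has domain $O$ and range $U$, and $F\cap(F;\mathit{lt})=\emptyset$.
\item[D7] $E_O;F=F;\mathit{lt}^{-1}$, \quad $E_O^{-1};F=F;\mathit{lt}$.
\end{description}
Let $t_\theta$ combine D1--D7.

(1) By D4, the structure on $U$ is a model of $\theta$, so $<$ is linear. By D6, $F$ is then a function from $O$ onto $U$. By D7, it maps the successors of $x\in O$ within $O$ onto the elements below $F(x)$, and the predecessors onto the elements above $F(x)$. By D5, all members of $O$ have the same successors outside $O$, and no predecessors there. By induction on $\alpha$, $F(x)\approx^\alpha F(y)$ in $(U,>)$ therefore implies $x\approx^\alpha y$ in $(D,E)$. As $F$ is onto, $(U,>)$ is $\lambda$-rigid.

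(2) Let the model have type $\gamma\le\lambda$. We take $D$ to be a transitive set, with $xEy$ iff $y\in x$. Using von Neumann ordinals, let $\nu_0=\{1\}$ and $\nu_{j+1}=\{0,\nu_j\}$. These sets are distinct, and none is an ordinal. Identify the universe $U$ of the model with an initial segment of the list $\nu_{k+1},\nu_{k+2},\dots$, by any bijection. Put
\begin{gather*}
e_{j,u}=\{0,\nu_j,u\},\qquad P_j=\{e_{j,u}:u\in U\}\qquad(1\le j\le k),\\
\Tup=\big\{\{0,e_{1,u_1},\dots,e_{k,u_k}\}:(u_1,\dots,u_k)\in U^k\big\},\\
J=\{0,1\},\qquad O=\{\xi:2\le\xi<2+\gamma\}.
\end{gather*}
Let $D$ be the union of $J$, $O$, $\{\nu_0,\dots,\nu_k\}$, $U$, the $P_j$ and $\Tup$. Then $\rho$ is the evident bijection from $\Tup$ to $U^k$. Let $[Q]$ consist of the tuples that begin with a member of $Q$, and let $F:O\to U$ be the order isomorphism. Every member of $D$ other than $0$ and $\nu_0$ contains $0$, and $0\in1\in\nu_0$. This gives D1. Conditions D2--D7 hold by construction.

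If $x\in D$ has set-theoretic rank $\beta$ and $x\approx^{\beta+1}y$, then $x=y$. Indeed, $\approx^\beta$ links the members of $x$ and of $y$, and those of $x$ have rank below $\beta$. By induction, $x$ and $y$ have the same members. All ranks in $D$ are below $\lambda$, so the digraph is $\lambda$-rigid. \qed
\end{proof}

\section{The Logics of Lattice Models without Redundant States}\label{sec:logic}

Composing the two translations gives the following.

\begin{theorem}\label{thm:translation}
Let $|Ag|\ge2$ and $|At|\ge2$. From an ordered sentence $\theta$ one can compute a formula $\varphi_\theta\in\LKA$ with two atoms such that:
\begin{enumerate}
\item If $\varphi_\theta$ has a reduced model, then $\theta$ is satisfiable.
\item $\varphi_\theta$ has a finite reduced model iff $\theta$ has a finite model.
\item If $\theta$ implies that $<$ has no maximum, then for every $\lambda$, the formula $\varphi_\theta$ has a model of height at most $\lambda$ iff $\theta$ has a well-ordered model of type at most $\lambda$.
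\item Under the same assumption, $\varphi_\theta$ has a separated model iff $\theta$ has a model of type $\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi_\theta$ be $\varphi_t$ for $t=t_\theta$. Item (1) and the left-to-right directions follow from Propositions~\ref{prop:extract} and~\ref{prop:fo}(1), with Lemma~\ref{lem:order} for (3) and also Lemma~\ref{lem:basic}(3) for (4).

For the other directions, pass to a countable elementary substructure of the model of $\theta$. This does not increase the type. Propositions~\ref{prop:fo}(2) and~\ref{prop:build} then give the required model for $\{p,q\}$, where we take $\lambda=\omega$ for (2) and (4). In case (4) it is separated by Lemma~\ref{lem:basic}(3). Lemma~\ref{lem:basic}(4) extends it to $At$. \qed
\end{proof}

We use two classical results. The first is Trakhtenbrot's theorem \cite{BGG}: finite satisfiability of first-order sentences is $\Sigma^0_1$-complete, and no recursive set separates the finitely satisfiable sentences from the unsatisfiable ones. Adding the axioms for a fresh linear order affects neither property, so the theorem holds for ordered sentences.

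The second is the normal form for analytical sets \cite{Mos}. A $\Sigma^1_1$ condition on $e$ has the form $\exists f\in\mathbb N^{\mathbb N}\,\psi(e,f)$, with $\psi$ arithmetical. A $\Sigma^1_2$ condition on $e$ says that for some $f\in\mathbb N^{\mathbb N}$ a tree $\mathcal T_{e,f}$ on $\mathbb N$, recursive uniformly in $e$ and $f$, is well-founded. Here $e$ may be a number or a function.

\begin{theorem}\label{thm:main}
Let $|Ag|\ge2$ and $|At|\ge2$. Validity of $\LKA$ formulas is
\begin{enumerate}
\item $\Pi^0_1$-complete over the finite reduced lattice models,
\item $\Pi^1_1$-complete over the separated lattice models,
\item $\Pi^1_2$-complete over the reduced lattice models.
\end{enumerate}
In particular, none of these logics is recursively axiomatizable.
\end{theorem}

\begin{proof}
We classify satisfiability.

\emph{Upper bounds.} By Lemma~\ref{lem:basic}(4) we may take $At$ finite. Lattice models are then the models of one first-order sentence, and the truth of any given formula is a first-order condition. It is decidable whether a finite model is reduced, so (1) is $\Sigma^0_1$.

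Separatedness passes to elementary substructures. It is an arithmetical property of a countable model together with its satisfaction relation. So (2) is $\Sigma^1_1$.

Given a model of height $\alpha$, expand it by the ordinals up to $\alpha$ and the ternary relation $w\sim^\beta v$. The recursion that defines this relation is first-order, and so is the statement that $\sim^\alpha$ is the identity. In a countable elementary substructure the indices are still well-ordered, so the substructure is reduced. Being reduced is a $\Pi^1_1$ property of a countable model. So (3) is $\Sigma^1_2$.

\emph{Lower bounds.} For (1), use Theorem~\ref{thm:translation}(2) and Trakhtenbrot's theorem.

Let $\theta_0$ be an ordered sentence that says the following. The order has no maximum. The predicate $N$ is a non-empty initial segment without maximum, in which every element but the least has an immediate predecessor. The operations $+$ and $\times$ obey their recursion equations on $N$, and $f$ is a function from $N$ to $N$. In a well-ordered model of $\theta_0$, the structure on $N$ is standard arithmetic with an arbitrary function $f$.

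For (2), take a $\Sigma^1_1$ condition $\exists f\,\psi(e,f)$. Let $\theta_e$ say that $\theta_0$ and $\psi(e,f)$ hold and that $N$ is the whole universe. Every well-ordered model of $\theta_e$ has type $\omega$, and there is one iff the condition holds of $e$. Apply Theorem~\ref{thm:translation}(4).

For (3), take a $\Sigma^1_2$ condition given by trees $\mathcal T_{e,f}$. Let $\theta'_e$ say that $\theta_0$ holds, that $g$ is a function from $N$ into the universe, and that $g(\tau)<g(\sigma)$ whenever $\sigma,\tau$ code members of $\mathcal T_{e,f}$ and $\tau$ properly extends $\sigma$. A tree is well-founded iff it has such a map into an ordinal, which may be taken to be a limit. So $\theta'_e$ has a well-ordered model iff the condition holds of $e$. Apply Theorem~\ref{thm:translation}(3). \qed
\end{proof}

The lower bounds extend to intermediate classes.

\begin{corollary}\label{cor:interval}
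Let $|Ag|\ge2$ and $|At|\ge2$, and let $\boldsymbol C$ be a class of reduced lattice models. If $\boldsymbol C$ contains all finite reduced models, then validity of $\LKA$ formulas over $\boldsymbol C$ is undecidable. If $\boldsymbol C$ contains all separated models, it is $\Pi^1_1$-hard.
\end{corollary}

\begin{proof}
In the first case, by Theorem~\ref{thm:translation}(1) and (2), the set of $\theta$ for which $\varphi_\theta$ has a model in $\boldsymbol C$ separates the finitely satisfiable sentences from the unsatisfiable ones. For the second, the formulas $\varphi_{\theta_e}$ above have a reduced model iff they have a separated one. \qed
\end{proof}

Theorem~\ref{thm:translation} also measures the hierarchies that one formula can force. Let $\delta^1_2$ be the supremum of the types of the $\Delta^1_2$ well-orders of $\mathbb N$.

\begin{corollary}\label{cor:height}
Let $|Ag|\ge2$ and $|At|\ge2$. For an $\LKA$ formula with a reduced model, consider the least height of such a model. The supremum of these least heights is $\delta^1_2$.
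\end{corollary}

\begin{proof}
The codes of countable reduced models of a formula, over its finitely many atoms, form a $\Sigma^1_2$ set. Every non-empty $\Sigma^1_2$ set has a $\Delta^1_2$ member $x$. The complements of the relations $\sim^\alpha$ are the stages of a monotone induction that is arithmetical in $x$. Such an induction closes by the least ordinal not recursive in $x$, and this ordinal is below $\delta^1_2$. See \cite{Mos} for these facts.

Conversely, let $\gamma<\delta^1_2$ and take a $\Delta^1_2$ well-order of $\mathbb N$ of type $\gamma+\omega+1$. Being its characteristic function is a $\Sigma^1_2$ condition on a function $e$. Form $\theta'_e$ for this condition, with $e$ now a function symbol, and add that the order coded by $e$ embeds into $<$. The resulting sentence $\theta$ has well-ordered models, and all have type greater than $\gamma+\omega$. By Theorem~\ref{thm:translation}(3), $\varphi_\theta$ has reduced models, and none of height at most $\gamma$. \qed
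\end{proof}

All of these effects depend on interaction.

\begin{proposition}\label{prop:one}
If $|Ag|=1$, then the three classes of Theorem~\ref{thm:main} validate the same $\LKA$ formulas as the class of all lattice models.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(4), let $At$ be finite, and let $\varphi$ hold at $w\in S_{At}$. Let $S'_X$ be the set of restrictions to $X$ of the valuations that occur in $I_a(w)$. Make it a single cell with awareness set $\Aw_a(w)\cap X$. With restrictions as projections, this is a finite lattice model whose states are told apart by atoms. Mapping each state of $I_a(w)$ to its valuation preserves truth. \qed
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

With two agents and two atoms, the agreement between partitional FH models and lattice models on implicit knowledge depends on redundant states. Once states are identified with their explicit descriptions, no effective proof system is both sound and complete. Moreover, the syntactic and the syntax-free ways of making this identification give logics at different levels of the analytical hierarchy.

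For the contraction proposed in \cite{BR}, the choice of bisimulation is therefore decisive. One may contract each $M_X$ under ordinary bisimulation, which follows the implicit cells $I_i$ and respects awareness sets \cite{DFVW}. This preserves all $\LKA$ formulas and hence the usual logic, but it keeps states that differ in no fact, no awareness and no explicit knowledge. Our results give the cost of excluding those states too. Pruning unused spaces, the other simplification proposed in \cite{BR}, does not touch the models of Section~\ref{sec:build}, where each of the four spaces is some agent's level of awareness at some state.

Several questions remain. We have not settled the case of several agents and a single atom, as our product needs two incomparable vocabularies. We have also used symmetry of the accessibility relations throughout, so belief is not covered. Finally, one may allow each explicit description a fixed finite number of copies. We do not know whether any such bound restores axiomatizability.

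\end{document}
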